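# Finite Dimension and Concentration for CD(λ,∞) Measures in Alexandrov Spaces of Curvature ≥ 1

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\gamma$ be a probability measure on a complete separable Alexandrov space of curvature $\ge1$, possibly infinite dimensional, and suppose that the entropy relative to $\gamma$ is $\lambda$-convex for some $\lambda\in\mathbb R$. We prove that the support of $\gamma$ is compact and has finite dimension $n$. When $n\ge2$, the convexity inequality at midpoints improves by a term of order $nW^4$, where $W$ is the Wasserstein distance. For fixed $\lambda$, even negative, and large $n$, this gives concentration at the scale $n^{-1/4}$ and a spectral gap of order at least $\sqrt n$. Both orders are attained by a weight on the round sphere.

---

Throughout, $(X,\mathsf d)$ is a complete, separable length space and $W$ is the $L^2$-Wasserstein distance on $\mathscr P_2(X)$. Geodesics $\alpha:[0,1]\to X$ are minimal and have constant speed. A probability measure $\Pi$ on geodesics is an *optimal plan* if the law of $(\alpha_0,\alpha_1)$ is an optimal coupling. The laws $\mu_t$ of $\alpha_t$ then form a $W$-geodesic, and all $W$-geodesics arise in this way.

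**Definition 1 (Lower Ricci bound [15, 23])** *For $\gamma\in\mathscr P(X)$, set $\mathrm{Ent}(\mu)=\mathrm{Ent}(\mu|\gamma):=\int\rho\log\rho\,d\gamma$ if $\mu=\rho\gamma$, and $+\infty$ otherwise. The measure $\gamma$ satisfies $\mathrm{CD}(\lambda,\infty)$ if any two measures of finite entropy are joined by a $W$-geodesic with*

$$\mathrm{Ent}(\mu_t)\le(1-t)\mathrm{Ent}(\mu_0)+t\,\mathrm{Ent}(\mu_1)-\tfrac\lambda2t(1-t)W^2(\mu_0,\mu_1)\qquad\forall\,t\in[0,1].\tag{1}$$

Savaré [20, Theorem 8] associated a diffusion semigroup to such a measure when $X$ also obeys a synthetic lower bound on the sectional curvature; see [17] for compact Alexandrov spaces and [4] for the later RCD theory. Neither hypothesis restricts the dimension, so one may ask which infinite dimensional spaces admit both.

In finite dimension the sectional bound yields (1) for the Hausdorff measure [18, 24], and it can itself be described by displacement convexity [14, 22]. In infinite dimension there is no canonical measure. Chodosh [9] ruled out one natural candidate, the entropic measure on $\mathscr P_2([0,1])$.

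Here we show that a strictly positive sectional bound rules out *every* probability measure with infinite dimensional support. We know of no earlier result of this kind for Alexandrov spaces. The proof refines the argument by which Daneri and Savaré [11] deduce convexity from the evolution variational inequality.

**Definition 2 (Curvature ≥ 1)** *$X$ has curvature $\ge1$ if $\operatorname{diam}X\le\pi$ and, for all $p,x_1,x_2,x_3\in X$, the three comparison angles at $p$ in the unit sphere add up to at most $2\pi$ whenever they are defined.*

We use the following standard consequences [1, Chap. 8]. If $\alpha$ is a geodesic of length $\ell$ with midpoint $m$, and $x\in X$, then

$$\begin{gathered}\cos\mathsf d(x,\alpha_0)+\cos\mathsf d(x,\alpha_1)\ge2\cos(\ell/2)\cos\mathsf d(x,m),\\ \mathsf d^2(x,\alpha_0)+\mathsf d^2(x,\alpha_1)\le\tfrac12\ell^2+2\mathsf d^2(x,m).\end{gathered}\tag{2}$$

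The Euclidean comparison angles also add up to at most $2\pi$. With $(x|y)_p:=\frac12\big(\mathsf d^2(p,x)+\mathsf d^2(p,y)-\mathsf d^2(x,y)\big)$, this gives

$$\sum_{i,j=1}^3\xi_i\xi_j\,(x_i|x_j)_p\ge0\qquad\forall\,\xi_1,\xi_2,\xi_3\ge0.\tag{3}$$

The support of a $\mathrm{CD}(\lambda,\infty)$ measure is a length space [23, Remark 4.6], so it inherits Definition 2. We may therefore replace $X$ by $\operatorname{supp}\gamma$.

**Examples**

- FINITE DIMENSION: if $X$ has curvature $\ge1$ and dimension $n$, its normalized Hausdorff measure satisfies $\mathrm{CD}(n-1,\infty)$.
- WEIGHTS: multiplying by $e^{-V}$, with $V$ continuous and $\kappa$-convex along all geodesics, replaces $n-1$ by $n-1+\kappa$ [23, Proposition 4.14]. Thus $\lambda$ need not grow with $n$.
- HILBERT SPHERE: the unit sphere of $\ell^2$, with the angular distance, has curvature $\ge1$.
- NONNEGATIVE CURVATURE: a nondegenerate Gaussian measure on $\ell^2$ satisfies $\mathrm{CD}(0,\infty)$. So does the product measure on an infinite product of round spheres with square summable radii. Strict positivity is therefore needed below.

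## Main results

We write $\lambda^-:=\max(-\lambda,0)$ and
$$c_n:=\frac{(n-1)^2}{1152\,n}.$$

**Theorem 3 (Self-improvement of the Ricci bound)** *Let $X$ have curvature $\ge1$ and more than one point. Let $\gamma\in\mathscr P(X)$ have full support and satisfy $\mathrm{CD}(\lambda,\infty)$ for some $\lambda\in\mathbb R$.*

**Finite dimension.** *$X$ is compact and its Hausdorff dimension $n$ is finite.*

**Improved convexity.** *Every optimal plan $\Pi$ with $\mathrm{Ent}(\mu_0),\mathrm{Ent}(\mu_1)<+\infty$ satisfies*

$$\mathrm{Ent}(\mu_{1/2})\le\tfrac12\mathrm{Ent}(\mu_0)+\tfrac12\mathrm{Ent}(\mu_1)-\tfrac\lambda8W^2(\mu_0,\mu_1)-c_n\int\mathsf d^4(\alpha_0,\alpha_1)\,d\Pi.\tag{4}$$

**Remark 4** The smooth case explains the quartic term. Along a unit speed transport ray, the Jacobian computation of [10] gives $(\log\rho)''\ge\lambda+(n-1)h^2$, where the mean transversal expansion $h$ obeys $h'\le-1-h^2$. Hence $h(r)^2+h(-r)^2\ge2\tan^2r$, and a ray of length $\ell$ gains
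$$(n-1)\big(-\log\cos(\ell/2)-\ell^2/8\big)\ge(n-1)\ell^4/192.$$
We do not recover this constant for singular spaces. Our proof uses neither Jacobians nor a volume measure.

**Applications to concentration and to the diffusion semigroup.**

**Theorem 5 (Dimensional estimates for arbitrary weights)** *Assume the hypotheses of Theorem 3 and $n\ge2$.*

**Concentration.** *If the Borel sets $A,B$ are at distance at least $r$, and $4c_nr^2\ge\lambda^-$, then*
$$\gamma(A)\,\gamma(B)\le e^{-c_nr^4}.\tag{5}$$

**Functional inequalities.** *If $\lambda^-\le\frac12\sqrt{c_n}$, every Lipschitz function $u$ satisfies*
$$\mathrm{Var}_\gamma(u)\le\frac{64}{\sqrt{c_n}}\int|\nabla u|^2d\gamma,\qquad\int u^2\log\frac{u^2}{\int u^2d\gamma}\,d\gamma\le\frac{192}{\sqrt{c_n}}\int|\nabla u|^2d\gamma.\tag{6}$$

**Optimality.** *Let $\vartheta\in[-\frac\pi2,\frac\pi2]$ be the latitude on the round sphere $\mathbb S^n$. The probability measure $\gamma$ proportional to $e^{(n-1)\vartheta^2/2}\,\mathrm{vol}$ satisfies $\mathrm{CD}(0,\infty)$. For a universal constant $C$,*
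$$\gamma(\vartheta\ge r)=\gamma(\vartheta\le-r)\ge e^{-C(1+nr^4)}\quad(0\le r\le1),\qquad\mathrm{Var}_\gamma(\vartheta)\ge\frac1{C\sqrt n}.\tag{7}$$

**Corollary 6 (Hilbert sphere)** *A probability measure on the unit sphere of $\ell^2$ which satisfies $\mathrm{CD}(\lambda,\infty)$ for some $\lambda$ is supported in a finite dimensional great sphere.*

**Stability of the dimension.** The stability theorem [20, Theorem 10] allows sequences of spaces of unbounded dimension. In positive curvature such sequences have only trivial limits.

**Corollary 7** *Let $(X^k,\mathsf d^k,\gamma^k)$ satisfy the hypotheses of Theorem 3 with the same $\lambda$. If they converge in Sturm's distance [23] to a space whose measure is not a Dirac mass, then $\sup_k\dim X^k<+\infty$.*

## Proofs

We assume the hypotheses of Theorem 3. The metric slope $|\partial\mathrm{Ent}|$ satisfies, by (1),

$$\mathrm{Ent}(\mu)\ge\mathrm{Ent}(\nu)-|\partial\mathrm{Ent}|(\nu)\,W(\mu,\nu)+\tfrac\lambda2W^2(\mu,\nu).\tag{8}$$

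**The diffusion semigroup.** The next statement is due to Savaré. Since [20] is an announcement, we include a proof.

**Lemma 8** *Every element of $\mathscr P(X)$ is the initial datum of a curve $(u_t)$ such that, for all $\eta$ of finite entropy,*
$$\tfrac{d}{dt}\tfrac12W^2(u_t,\eta)+\tfrac\lambda2W^2(u_t,\eta)\le\mathrm{Ent}(\eta)-\mathrm{Ent}(u_t)\quad\text{for a.e. }t>0.\tag{9}$$

*Proof.* By the contraction property of (9), it suffices to treat data of finite entropy. These admit a curve of maximal slope $(u_t)$ [3, Theorem 9.3]. Gluing optimal couplings shows that $(\mathscr P(X),W)$ satisfies (3).

Fix $\eta$. At a.e. $t$, writing $v:=|\partial\mathrm{Ent}|(u_t)$, the following hold:

- $W^2(u_\cdot,\eta)$ is differentiable, and $\mathrm{Ent}(u_\cdot)$ has derivative $-v^2$;
- $W(u_{t-h},u_{t+h'})=v(h+h')+o(h+h')$ for $h,h'\ge0$;
- the slope along the curve is approximately continuous.

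Put $d:=W(u_t,\eta)$, and let $(z_h)$ be a geodesic from $u_t$ to $\eta$ satisfying (1). For $a>1$ define
$$x_1:=u_{t-ah},\quad x_2:=u_{t+h/a},\quad g_1:=\frac{(x_1|z_h)_{u_t}}{ah^2},\quad g_2:=\frac{a\,(x_2|z_h)_{u_t}}{h^2}.$$
Let $h\downarrow0$ along a sequence for which $|\partial\mathrm{Ent}|(x_1)\to v$.

Inequality (3) with weights $(b/a,\,ba,\,1)$ gives $2b(g_1+g_2)+d^2\ge-o(1)$ for every $b>0$. Hence $\liminf(g_1+g_2)\ge0$.

By (8) at $x_1$ and Young's inequality,
$$\mathrm{Ent}(z_h)-\mathrm{Ent}(u_t)\ge\frac{ahv^2}2-\frac{W^2(x_1,z_h)}{2ah}-o(h)=h\Big(g_1-\frac{d^2}{2a}\Big)-o(h).$$
So (1) yields $g_1\le\mathrm{Ent}(\eta)-\mathrm{Ent}(u_t)-\frac\lambda2d^2+\frac{d^2}{2a}+o(1)$.

Finally, $W^2(x_2,\eta)\le h^{-1}W^2(x_2,z_h)+(1-h)d^2$ gives
$$\tfrac d{dt}\tfrac12W^2(u_t,\eta)\le\tfrac{v^2}{2a}-g_2+o(1).$$
Combine the three estimates and let $a\to\infty$. ∎

Thus $(X,\mathsf d,\gamma)$ is an $\mathrm{RCD}(\lambda,\infty)$ space [4, Theorem 5.1], and (1) holds along every $W$-geodesic [11]. Let $P_r$ be the heat semigroup and $L^2(TX)$ the Hilbert tangent module [12]. Let $\nu_{z,r}=p_r(z,\cdot)\gamma$ be the solution of (9) starting from $\delta_z$. For $e\in L^2(TX)$ set
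$$I(z,r):=\int|\nabla\log p_r(z,\cdot)|^2d\nu_{z,r},\qquad I_e(z,r):=\int\langle e,\nabla\log p_r(z,\cdot)\rangle^2d\nu_{z,r}.$$

We recall the facts that we need. Here $r\le1$, and $C$ does not depend on $z$ or $r$.

**(S1)** We have $|\partial\mathrm{Ent}|^2(\rho\gamma)=4\int|\nabla\sqrt\rho|^2d\gamma$ [3, Theorem 9.3]. Moreover $\frac d{dr}\mathrm{Ent}(\nu_{z,r})=-I(z,r)$ a.e., the map $r\mapsto e^{2\lambda r}I(z,r)$ is nonincreasing, and $I(z,r)\le Cr^{-2}$ because $X$ is bounded [16, Theorem 3.5]. By contraction, $W(\nu_{z,r},\delta_z)\to0$ uniformly on compact sets as $r\downarrow0$.

**(S2)** The kernel $p_r$ is symmetric. Since $X$ is bounded, Wang's Harnack inequality and the Lipschitz regularization of $P_r$ [2, §2.4] show that $p_r$ is Lipschitz and lies between positive constants, locally uniformly in $r>0$. For bounded $u$, the reverse Poincaré inequality holds [5, Corollary 2.3]:
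$$2\Big(\int_0^re^{2\lambda t}dt\Big)|\nabla P_ru|^2\le P_r(u^2)-(P_ru)^2.$$

**(S3)** For every $z$ and $\mu$,
$$W^2(\mu,\nu_{z,r})\le Cr\,\mathrm{Ent}(\mu|\nu_{z,r}).$$
Indeed, the $L^1$ gradient bound of [21] gives the local logarithmic Sobolev inequality [8, §5.5], which implies this transport inequality [13]. In particular, $\nu_{z,r}(|u-P_ru(z)|\ge t)\le2e^{-t^2/(Cr)}$ for $1$-Lipschitz $u$.

**(S4)** For a Borel set $A$, the map $r\mapsto\nu_{z,r}(A)$ is continuous. By Stein's maximal theorem it tends to $1$ as $r\downarrow0$ for $\gamma$-a.e. $z\in A$ [2, Theorem 2.2 and §2.4].

**(S5)** Let $0<a<s$ and let $f$ be Lipschitz. There is a coupling $(x,x')$ of $\nu_{z,a}$ and $\nu_{z,s}$ with
$$\|\mathsf d(x,x')\|_{L^2}\le\int_a^s\sqrt{I(z,r)}\,dr,\qquad\|f(x)-f(x')\|_{L^2}\le\int_a^s\sqrt{I_{\nabla f}(z,r)}\,dr.$$
This follows from the superposition principle [7, §7], applied to the bounded velocity field $-\nabla\log p_r(z,\cdot)$.

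**Dimension and Fisher information.** Let $k_*\in\{0,1,\dots,\infty\}$ be the essential infimum of the fibre dimension of $L^2(TX)$. The next lemma is a Sobolev version of the classical fact that the logarithm map of a nonnegatively curved space does not decrease distances.

**Lemma 9** *If $k_*<\infty$, then $X$ is compact and $n\le k_*$.*

*Proof.* Let $y_1,\dots,y_N$ be $3\varepsilon$-separated. Let $\varphi_i$ be a Kantorovich potential, for the cost $\frac12\mathsf d^2$, from $\gamma$ to the normalized restriction of $\gamma$ to $B_\varepsilon(y_i)$. These two measures are joined by a geodesic with bounded densities [19].

By the metric Brenier theorem [3, Theorem 10.3], for a.e. $x$ there are points $x_i\in B_\varepsilon(y_i)$ such that $|\nabla\varphi_i|(x)=\mathsf d(x,x_i)$ and
$$\varphi_i(w)-\varphi_i(x)\le\tfrac12\mathsf d^2(w,x_i)-\tfrac12\mathsf d^2(x,x_i)=\tfrac12\mathsf d^2(x,w)-(x_i|w)_x\qquad\forall\,w\in X.$$
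Apply (3) to $x_i,x_j,w$ with weights $(1,1,\xi)$ and optimize in $\xi$. This gives
$$-(x_i|w)_x-(x_j|w)_x\le R\,\mathsf d(x,w),\qquad R^2:=2\mathsf d^2(x,x_i)+2\mathsf d^2(x,x_j)-\mathsf d^2(x_i,x_j).$$
So the ascending slope of $\varphi_i+\varphi_j$ at $x$ is at most $R$. Hence $|\nabla\varphi_i+\nabla\varphi_j|\le R$ a.e. The parallelogram identity then gives $|\nabla\varphi_i-\nabla\varphi_j|\ge\mathsf d(x_i,x_j)\ge\varepsilon$ for $i\ne j$.

Thus a ball of radius $\pi$ in $\mathbb R^{k_*}$ contains $N$ points that are $\varepsilon$-separated, and $N\le(1+2\pi/\varepsilon)^{k_*}$. Both assertions follow. ∎

The following lemma is an analogue, for the Fisher information and in arbitrary dimension, of the short time asymptotics of heat kernel embeddings [6].

**Lemma 10** *For every $e\in L^2(TX)$ and every Borel set $K$,*
$$\lim_{r\downarrow0}\,2r\int_KI_e(z,r)\,d\gamma(z)=\int_K|e|^2d\gamma.\tag{10}$$
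*Consequently, if $\gamma(K)>0$, then $\liminf_{r\downarrow0}2r\int_KI(z,r)\,d\gamma(z)\ge k_*\gamma(K)$.*

*Proof.* On $X\times X$ consider the probability measure $Q_r:=p_r(z,x)\,d\gamma(z)d\gamma(x)$ and the function
$$Z^e_r(z,x):=\sqrt{2r}\,\langle e(x),\nabla_x\log p_r(z,x)\rangle.$$
We have $\nabla P_ru=\int u(z)\nabla p_r(z,\cdot)\,d\gamma(z)$. Apply (S2) to a countable family of functions $u$ that is dense in every $L^2(\nu_{x,r})$. Duality in $L^2(\nu_{x,r})$, followed by integration in $x$, gives
$$\|Z_r^e\|_{L^2(Q_r)}\le(1+o(1))\|e\|_{L^2},\qquad\text{uniformly in }e.\tag{11}$$

Let $u$ be Lipschitz with bounded Laplacian, and set $U_r:=(u(z)-u(x))/\sqrt{2r}$. Both
$$\int Z_r^{\nabla u}U_r\,dQ_r=\int\langle\nabla u,\nabla P_ru\rangle\,d\gamma\qquad\text{and}\qquad\int U_r^2\,dQ_r=\frac1r\int u(u-P_ru)\,d\gamma$$
tend to $\|\nabla u\|^2_{L^2}$. By (11), $\|Z_r^{\nabla u}-U_r\|_{L^2(Q_r)}\to0$. By (S3) and $|P_ru-u|\le r\|\Delta u\|_\infty$, the functions $U_r$ are bounded in $L^4(Q_r)$. Hence $e=\nabla u$ has the two properties
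$$\|Z^e_r\|_{L^2(Q_r)}\to\|e\|_{L^2},\qquad\int_{B_r}(Z_r^e)^2dQ_r\to0\quad\text{whenever }Q_r(B_r)\to0.\tag{12}$$

These properties pass to $1_B\nabla u$ for any Borel set $B$. For the first one, apply (11) to both $1_B\nabla u$ and $1_{X\setminus B}\nabla u$. They then pass to finite sums $\sum1_{B_i}\nabla u_i$ over disjoint sets. Such sums are dense in $L^2(TX)$, so (11) extends (12) to all $e$.

Since $Q_r(1_K(z)\ne1_K(x))\to0$, we get
$$\int1_K(z)(Z^e_r)^2dQ_r=\|Z_r^{1_Ke}\|_{L^2(Q_r)}^2+o(1),$$
which proves (10). For the last assertion, use $I\ge\sum_iI_{e_i}$ for pointwise orthonormal fields $e_1,\dots,e_k$, with $k\le k_*$ finite. ∎

**The excess at a midpoint.** Fix an optimal plan $\Pi$. Choose bounded Kantorovich potentials with $\varphi(y)+\psi(y')\le\frac12\mathsf d^2(y,y')$. Call a geodesic *calibrated* if equality holds at its endpoints; $\Pi$-a.e. geodesic is calibrated. The functions
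$$f(x):=\inf_y\big(\mathsf d^2(x,y)-\varphi(y)\big),\qquad f^*(x):=\inf_y\big(\mathsf d^2(x,y)-\psi(y)\big)$$
are Lipschitz, and $f+f^*\ge0$. At the midpoint $m$ of a calibrated geodesic $\alpha$, the two infima are attained at $\alpha_0$ and $\alpha_1$, and $f(m)+f^*(m)=0$.

If two calibrated geodesics $\alpha,\beta$ of lengths $2t,2t'$ share their midpoint, then
$$t^2+t'^2=\varphi(\alpha_0)+\psi(\beta_1)\le\tfrac12(t+t')^2.$$
So $t=t'$, and the length is a function $\ell(m)$ of the midpoint.

**Lemma 11** *Let $\alpha$ be calibrated, with midpoint $m$ and length $\ell\ge\ell_0>0$. The local Lipschitz constant of $f$ at $m$ is at most $\ell$. Moreover, for $x\in X$, $\delta:=\mathsf d(x,m)$ and $b:=f(x)-f(m)$,*
$$\mathsf d^2(x,\alpha_0)+\mathsf d^2(x,\alpha_1)-\frac{\ell^2}2\le\Big(2-\frac{\ell^2}6\Big)\delta^2+\frac{b^2}6+C(\ell_0)\,\delta^3.\tag{13}$$

*Proof.* Put $t:=\ell/2$ and $a_i:=\mathsf d^2(x,\alpha_i)-t^2$. Then $a_0\ge b$ and $a_1\ge f^*(x)-f^*(m)\ge-b$, while $a_0+a_1\le2\delta^2$ by (2). Hence
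$$a_0=b+O(\delta^2),\qquad a_1=-b+O(\delta^2),\qquad|b|\le\ell\delta+3\delta^2.$$
The last bound proves the first assertion.

At $w=t^2$, the function $\cos\sqrt w$ has first derivative $-\frac{\sin t}{2t}$ and second derivative $\frac{\sin t-t\cos t}{4t^3}$. Expanding the first inequality of (2), we obtain
$$a_0+a_1\le2\delta^2-2(1-t\cot t)\big(\delta^2-b^2/\ell^2\big)+O(\delta^3).$$
Now use $\ell^2/12\le1-t\cot t\le1$ and $\delta^2-b^2/\ell^2\ge-O(\delta^3)$. ∎

**Proof of Theorem 3.** We reweight $\Pi$ so that its midpoint measure is almost a heat kernel $\nu_{z,s}$. We then apply (9) to the part of the heat flow that *precedes* time $s$.

Let $\Pi$ have endpoints of finite entropy. Write $\mu_t=\rho_t\gamma$, and disintegrate $\Pi=\int\Pi_m\,d\mu_{1/2}(m)$ with respect to the midpoint. Define
$$G(m):=\tfrac12\int\big(\log\rho_0(\alpha_0)+\log\rho_1(\alpha_1)\big)\,d\Pi_m-\log\rho_{1/2}(m)-\tfrac\lambda8\ell(m)^2.$$
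Inequality (4) will follow by integration from
$$G\ge c_n\ell^4\qquad\mu_{1/2}\text{-a.e.}\tag{14}$$
On $\{\ell=0\}$ the geodesics are constant. There $\rho_{1/2}\le\min(\rho_0,\rho_1)$, so $G\ge0$. For the remaining points we prove the following.

*Claim.* Let $0<\ell_0\le\ell_1$, $g\in\mathbb R$ and $\sigma_i:=\ell_i^2/12$. If the set $\{\ell_0\le\ell\le\ell_1,\ G\le g\}$ has positive $\mu_{1/2}$-measure, then
$$k_*<\infty\qquad\text{and}\qquad g\ge\frac{(n\sigma_0-\sigma_1)_+^2}{8n}.\tag{15}$$

The Claim implies the theorem. Apply it first to a plan joining the normalized restrictions of $\gamma$ to two disjoint balls. This gives $k_*<\infty$, and Lemma 9 yields compactness and $n<\infty$. For a general plan, let $\ell_0,\ell_1,g$ range over the rationals to obtain (14).

To prove the Claim, choose a Borel subset $A$ of the given set with $\gamma(A)>0$ such that:

- $\log\rho_{1/2}$ and $\int\big(|\log\rho_0(\alpha_0)|+|\log\rho_1(\alpha_1)|\big)d\Pi_m$ are bounded on $A$;
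- for $m\in A$, the measure $\Pi_m$ is carried by calibrated geodesics with midpoint $m$.

By (S4) and Egorov's theorem, there is a compact set $K\subset A$ with $\gamma(K)>0$ on which $q:=\nu_{z,s}(A)\to1$ uniformly as $s\downarrow0$.

Fix $\theta\in(0,1)$ and abbreviate $\nu_r:=\nu_{z,r}$. All terms $o(\cdot)$ below refer to $s\downarrow0$ and are uniform in $z\in K$. Note that $\sigma_0\le\pi^2/12<1$.

*Step 1: conditioning.* Let $\nu'$ and $\nu''$ be the normalized restrictions of $\nu_s$ to $A$ and to $X\setminus A$; omit $\nu''$ if $q=1$. By (S3),
$$W^2(\nu',\nu_s)\le Cs\log\tfrac1q=o(s),\qquad W^2(\nu'',\nu_s)\le Cs\log\tfrac1{1-q}.\tag{16}$$
We also have
$$\mathrm{Ent}(\nu_s)=q\,\mathrm{Ent}(\nu')+(1-q)\mathrm{Ent}(\nu'')+q\log q+(1-q)\log(1-q).$$
Bound $\mathrm{Ent}(\nu'')$ from below by (8) at $\nu_s$, and use (16). This gives
$$\mathrm{Ent}(\nu')\le\mathrm{Ent}(\nu_s)+o(1)\big(1+sI(z,s)\big).\tag{17}$$

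The plan $\Pi':=\int\Pi_m\,d\nu'(m)$ is optimal. Let $\eta_0,\eta_1$ be its endpoint measures, and put $L^2:=W^2(\eta_0,\eta_1)=\int\ell^2d\nu'$. Relative entropy decreases under push-forward, so
$$\mathrm{Ent}(\eta_i|\mu_i)\le\mathrm{Ent}(\Pi'|\Pi)=\mathrm{Ent}(\nu')-\int\log\rho_{1/2}\,d\nu'.$$
Add $\int\log\rho_i\,d\eta_i$ to both sides, sum over $i$, and use $G\le g$ on $A$:
$$\mathrm{Ent}(\eta_0)+\mathrm{Ent}(\eta_1)\le2\,\mathrm{Ent}(\nu')+2g+\tfrac\lambda4L^2.\tag{18}$$

*Step 2: the evolution variational inequality.* The excess
$$E(r):=W^2(\nu_r,\eta_0)+W^2(\nu_r,\eta_1)-\tfrac12L^2$$
is nonnegative by the triangle inequality. By (9) and (18),
$$E'(r)+\lambda E(r)\le4\big(g+\mathrm{Ent}(\nu')-\mathrm{Ent}(\nu_r)\big).$$
By (S1), $\mathrm{Ent}(\nu_r)-\mathrm{Ent}(\nu_s)\ge(1-o(1))(s-r)I(z,s)$ for $r\le s$. Multiply the differential inequality by $e^{\lambda(r-\theta s)}$ and integrate over $[\theta s,s]$. Using $E(s)\ge0$ and (17), we get
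$$2(1-\theta)^2s^2I(z,s)\le E(\theta s)+4(1-\theta)sg+o(s)\big(1+sI(z,s)\big).\tag{19}$$

*Step 3: curvature.* Glue the coupling of $\nu_{\theta s}$ and $\nu_s$ given by (S5) to an optimal coupling of $\nu_s$ and $\nu'$, and then to $\Pi'$. This produces a random point $x$ with law $\nu_{\theta s}$ and a random geodesic with law $\Pi'$ and midpoint $m$.

Define $\delta$ and $b$ as in Lemma 11. By (16),
$$\|\delta\|_{L^2}\le\int_{\theta s}^s\sqrt{I(z,r)}\,dr+o(\sqrt s),\qquad\|b\|_{L^2}\le\int_{\theta s}^s\sqrt{I_{\nabla f}(z,r)}\,dr+o(\sqrt s).$$
Apply (S3) to the function $\mathsf d(z,\cdot)$, and use (S1) and $\nu'\le\nu_s/q$. For each fixed $\varepsilon>0$, the event $\{\delta>\varepsilon\}$ then has probability $o(s)$. Since $\delta\le\pi$, it follows that $\mathbb E\,\delta^3=o(1)(\mathbb E\,\delta^2+s)$.

The expectation of the left side of (13) is at least $E(\theta s)$. Therefore
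$$E(\theta s)\le\big(2-2\sigma_0+o(1)\big)\Big(\int_{\theta s}^s\sqrt{I}\,dr\Big)^2+\big(\tfrac16+o(1)\big)\Big(\int_{\theta s}^s\sqrt{I_{\nabla f}}\,dr\Big)^2+o(s).\tag{20}$$

*Step 4: choice of the scale.* Set
$$D(r):=\frac{2r}{\gamma(K)}\int_KI(z,r)\,d\gamma(z),\qquad D_*:=\limsup_{r\downarrow0}D(r).$$
Then $D(r)\le C/r$ by (S1), and $D_*\ge k_*$ by Lemma 10. Since $|\nabla f|\le\ell_1$ a.e. on $K$, Lemma 10 also shows that the mean of $I_{\nabla f}(\cdot,r)$ over $K$ is at most $(\ell_1^2+o(1))/(2r)$.

Insert (20) into (19), average over $K$ using Minkowski's inequality, and divide by $s$:
$$\begin{aligned}(1-\theta)^2D(s)\le{}&\big(1-\sigma_0+o(1)\big)\Big(\int_\theta^1\sqrt{D(\tau s)/\tau}\,d\tau\Big)^2\\&+4\sigma_1(1-\sqrt\theta)^2+4(1-\theta)g+o(1)\big(1+D(s)\big).\end{aligned}\tag{21}$$

Suppose that $D_*=\infty$, and take $r_j\downarrow0$ with $D(r_j)\to\infty$. The function $r^2D(r)$ is bounded, so we can choose $s_j\le r_j$ with
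$$s_j^2D(s_j)\ge(1-1/j)\sup_{r\le r_j}r^2D(r).$$
Then $D(s_j)\to\infty$, and $D(\tau s_j)\le(1+o(1))\tau^{-2}D(s_j)$ for $\tau\le1$. Dividing (21) by $D(s_j)$ and passing to the limit gives
$$(1-\theta)^2\le(1-\sigma_0)\Big(\int_\theta^1\tau^{-3/2}d\tau\Big)^2.$$
This is false for $\theta$ close to $1$, because $\sigma_0>0$. Hence $D_*<\infty$, and by Lemma 9
$$1\le n\le k_*\le D_*<\infty.$$

Now let $s\downarrow0$ in (21) along a sequence with $D(s)\to D_*$, and write $\theta=(1-\varepsilon)^2$. We obtain
$$\varepsilon^2(2-\varepsilon)^2D_*\le4\varepsilon^2\big((1-\sigma_0)D_*+\sigma_1\big)+4\varepsilon(2-\varepsilon)g,$$
and therefore
$$(2-\varepsilon)g\ge\varepsilon\big(\sigma_0D_*-\sigma_1-\varepsilon D_*\big)\qquad\forall\,\varepsilon\in(0,1).$$
Letting $\varepsilon\downarrow0$ shows that $g\ge0$. If $\sigma_0D_*>\sigma_1$, choose $\varepsilon=(\sigma_0D_*-\sigma_1)/(2D_*)$. In either case
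$$g\ge\frac{(\sigma_0D_*-\sigma_1)_+^2}{8D_*}.$$
The right side is nondecreasing in $D_*$, and $D_*\ge n$. This proves (15). ∎

**Proof of Theorem 5.** The entropy is nonnegative. So (4) and Jensen's inequality give, with $W=W(\mu_0,\mu_1)$,
$$2c_nW^4-\tfrac14\lambda^-W^2\le\mathrm{Ent}(\mu_0)+\mathrm{Ent}(\mu_1).\tag{22}$$

*Concentration.* We may assume that $A$ and $B$ have positive measure. Let $\mu_0,\mu_1$ be the normalized restrictions of $\gamma$ to them. Then $W\ge r$, so the left side of (22) is at least $c_nW^4\ge c_nr^4$. The right side equals $-\log(\gamma(A)\gamma(B))$. This proves (5).

*Functional inequalities.* Let $\mu_0=v^2\gamma$ be a probability measure with $v$ Lipschitz and $H:=\mathrm{Ent}(\mu_0)\ge\frac12$. Take $\mu_1=\gamma$.

Since $\frac14\lambda^-W^2\le c_nW^4+\frac1{256}$, inequality (22) gives $c_nW^4\le2H$. Hence $\frac12\lambda^-W^2\le\frac14\sqrt{2H}\le\frac12H$. By (8) we get $\frac12H\le W\,|\partial\mathrm{Ent}|(\mu_0)$. Together with (S1), this yields
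$$4\int|\nabla v|^2d\gamma\ge\frac{H^2}{4W^2}\ge\frac{\sqrt{c_n}}8\,H.\tag{23}$$

Let $u$ have median $0$. Each of $u^+$ and $u^-$ vanishes on a set of measure at least $\frac12$. If nonzero, it therefore has $H\ge\log2>\frac12$ after normalization. Applying (23) to both gives the first inequality in (6).

For general $v$, inequality (23) gives
$$\int v^2\log\frac{v^2}{\int v^2d\gamma}\,d\gamma\le\frac12\int v^2d\gamma+\frac{32}{\sqrt{c_n}}\int|\nabla v|^2d\gamma.$$
By Rothaus' lemma [8, §5.1], the entropy of $u^2$ is at most the entropy of $(u-\int u\,d\gamma)^2$ plus $2\,\mathrm{Var}_\gamma(u)$. The second inequality in (6) follows, with constant $\frac52\cdot64+32=192$.

*Optimality.* Let $g_{\mathbb S}$ be the round metric. Away from the poles,
$$\mathrm{Hess}(\vartheta^2/2)=d\vartheta^2-\vartheta\tan\vartheta\,(g_{\mathbb S}-d\vartheta^2)\le g_{\mathbb S}.$$
So $V:=-(n-1)\vartheta^2/2$ is $-(n-1)$-convex along geodesics that avoid the poles, and by continuity along all geodesics. Hence $\gamma$ satisfies $\mathrm{CD}(0,\infty)$.

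The law of $\vartheta$ has density proportional to $e^{-(n-1)F}$, where $F(\vartheta):=-\log\cos\vartheta-\vartheta^2/2$. We have $F\ge\vartheta^4/12$ everywhere, and $F\le C\vartheta^4$ for $|\vartheta|\le\frac32$. The normalizing constant is thus of order $n^{-1/4}$.

Integration over $[r,r+\frac12n^{-1/4}]$ gives the first estimate in (7). The choice $r=n^{-1/4}$ gives the second. Since $|\nabla\vartheta|=1$ a.e., the orders in (5) and (6) cannot be improved. ∎

**Proof of Corollary 6.** By Theorem 3 the support is compact and finite dimensional. It is also a length space, so it contains the shortest arc between any two of its points that are not antipodal. If it contains $k+1$ linearly independent points, it therefore contains a spherical $k$-simplex. This bounds $k$, so the support spans a finite dimensional subspace. ∎

**Proof of Corollary 7.** The limit contains two balls of positive measure at distance $3r$, for some $r>0$. Take their $r$-neighbourhoods in the coupling spaces. For large $k$ these give two subsets of $X^k$ at distance at least $r$, each of $\gamma^k$-measure at least a fixed $\beta>0$.

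Let $n_k:=\dim X^k$. If $n_k\ge2$, then by (5) either $4c_{n_k}r^2<\lambda^-$ or $c_{n_k}r^4\le-2\log\beta$. In both cases $n_k$ is bounded. ∎
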